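\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{fullpage}
\usepackage{times}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{mydef}[theorem]{Definition}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\te}{\tilde{\epsilon}}
\newcommand{\cP}{\textup{(P$_p$)}}
\newcommand{\cS}{\textup{(S$_p$)}}

\begin{document}

\title{Exact Conditions for Pointwise Convergence, Almost Surely and\\
in Probability, of General Smoothing Splines}
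\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Thorpe and Johansen showed that every bounded linear functional of a general
smoothing spline converges in probability when the noise has finite variance and
the regularization coefficient is $\lambda_n=n^{-p}$ with $0<p\leq\frac12$.
Under their assumptions we prove almost sure convergence for all $0<p\leq1$,
uniformly over the coefficient, and we show that every $p>1$ fails for every
compact design. We also find the exact condition on centered noise at each
exponent. For $p<1$ it is membership of the Lorentz space
$L^{\frac{2}{2-p},\frac{2}{1-p}}$ for almost sure convergence and of
$L^{\frac{2}{2-p},\infty}$ for convergence in probability. For $p=1$ it is finite
variance in both cases. These conditions suffice for every bounded identifying
design, and they are necessary for classical smoothing splines of every order.
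\end{abstract}

\section{Introduction}\label{sec:Intro}

In the general spline problem \cite{kimeldorf71,wahba90} an unknown element
$\mu^\dagger$ of a Hilbert space $\cH$ is measured through
\begin{equation}\label{eq:Data}
y_i=L_i\mu^\dagger+\epsilon_i,\qquad i=1,\dots,n,
\end{equation}
where the functionals $L_i\in\cH^*$ and the errors $\epsilon_i$ form independent
iid sequences. The space splits as $\cH_0\oplus\cH_1$, with $\cH_0$ finite
dimensional and with projections $\chi_0,\chi_1$. The estimator $\mu^n_\lambda$
minimizes
\begin{equation}\label{eq:fn}
f_{n,\lambda}(\mu)=\frac1n\sum_{i=1}^n(y_i-L_i\mu)^2+\lambda\|\chi_1\mu\|^2 .
\end{equation}
Point evaluations on $H^m([0,1])$ give the classical, or special, smoothing
spline, and the case $\cH_0=\{0\}$ contains kernel ridge regression. We ask when
$F(\mu^n_{\lambda_n})\to F(\mu^\dagger)$ for every $F\in\cH^*$.

Thorpe and Johansen \cite[Theorem 3.1]{thorpe18} obtained this convergence in
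probability for $\lambda_n=n^{-p}$, $0<p\leq\frac12$, and noise of finite
variance. Their $\Gamma$-convergence argument needs the estimators to be bounded
in $\cH$, and their sharpness statement \cite[Theorem 3.3]{thorpe18} concerns the
failure of such a bound for $p>\frac12$. It turns out that individual functionals
go on converging well beyond this point. For centered, non-degenerate noise we
prove the following classification.

\begin{center}
\begin{tabular}{lcc}
\toprule
$\lambda_n=n^{-p}$ & convergence in probability & almost sure convergence\\
\midrule
$0<p<1$ & $\epsilon_1\in L^{\frac{2}{2-p},\infty}$
        & $\epsilon_1\in L^{\frac{2}{2-p},\frac{2}{1-p}}$\\[2pt]
$p=1$ & $\epsilon_1\in L^2$ & $\epsilon_1\in L^2$\\[2pt]
$p>1$ & fails & fails\\
\bottomrule
\end{tabular}
\end{center}

Each condition is sufficient whenever the $L_i$ are uniformly bounded and
identify $\mu^\dagger$. No source condition, eigenvalue decay or continuity is
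needed, and the convergence is uniform over $cn^{-p}\leq\lambda\leq o(1)$, so
$\lambda$ may be chosen from the data. The whole table is exact for a class of
designs which includes the special spline. At $p=\frac12$, for instance, finite
variance can be weakened to $L^{4/3,\infty}$, and convergence becomes almost sure
precisely on $L^{4/3,4}$. We also treat arbitrary sequences $\lambda_n\to0$ and
unbounded designs. There, convergence in probability holds as soon as the sample
mean of the errors is $O_p(\sqrt{\lambda_n})$.

Much of the literature deals with convergence in a norm, usually under smoothness
and spectral assumptions; see \cite{cox88,fischer20,nychka89}. Without source
conditions, Hable \cite{hable13} proves convergence in probability in the norm of
$\cH$ for general losses. Rastogi, Blanchard and Math\'e \cite{rastogi19}, who
allow nonlinear operators, obtain it in mean square when
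$\sqrt n\lambda_n\to\infty$ and almost surely when
$\sqrt n\lambda_n/\log n\to\infty$. These results do not reach $p=\frac12$.

The closest work on functionals is that of Tuo and Zou \cite{tuo24}. For kernel
ridge regression in a Sobolev space, noise of finite variance, and functionals
which are continuous in a weaker interpolation norm, they give rates in
probability and a central limit theorem, and they single out the order
$\lambda\asymp n^{-1}$. Their formulae for the conditional bias and variance
\cite[Lemma 1]{tuo24} hold for any kernel. Convergence in probability for
$p\leq1$ under finite variance is a short step from those formulae, and we do not
regard that special case as the contribution of this paper. The contribution is
the almost sure and uniform convergence, including the endpoint $p=1$ with no
logarithmic loss, together with the exact noise conditions and their necessity.

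Heavy tails have been studied mainly for the $L^2$ error. Mollenhauer, M\"ucke,
Meunier and Gretton \cite{mollenhauer25} assume at least three moments.
Kalogridis \cite{kalogridis26} assumes a square integrable score, which for
\eqref{eq:fn} means finite variance. Wen, Betken and Koolen \cite{wen25} admit
heavier tails by changing the loss. In finite dimensions, strong consistency of
least squares under finite variance is due to Lai, Robbins and Wei \cite{lai79},
and Chen, Zhu and Fang \cite{chen96} study the associated weighted sums under
moments of order less than two.

Our main tool is a maximal inequality, in both $n$ and $\lambda$, for a
functional of the estimator. It is proved by deleting observations one at a time,
and it does not involve the effective dimension of the problem. Several
ingredients are borrowed. The link between leave-one-out estimates and reverse
martingales appears in \cite{adenali23,manole21}. The deletion formula is the one
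behind cross-validation \cite{craven79}. Our truncation is modeled on the proof
of the Marcinkiewicz--Zygmund strong law, and the use of random signs to assemble
a single bad functional follows Stein \cite{stein61}.

Section~\ref{sec:Prelim} fixes notation, proves an inequality for symmetric
statistics and reduces the spline to a weighted sum of the errors. The main
theorems are stated and proved in Section~\ref{sec:Cons}.
Section~\ref{sec:Ex} applies them to the special spline.

\section{Preliminary Material}\label{sec:Prelim}

\subsection{Notation and Elementary Inequalities}

The inner product and norm of $\cH$ are $(\cdot,\cdot)$ and $\|\cdot\|$, and the
latter also denotes operator norms. On $\R^n$ we write $x\cdot y$ and $|x|$. If
$w\in\R^n$ and $z$ is an infinite sequence then $w\cdot z=\sum_{i\leq n}w_iz_i$.
For a real random variable, $\|X\|_2=(\E X^2)^{1/2}$. The symbols $O_p$ and $o_p$
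have their usual meaning, and $C$ is a constant which may change from line to
line. We put $\bar\epsilon_n=\frac1n\sum_{i\leq n}\epsilon_i$ and
$\te_i=\epsilon_i-\epsilon_i'$, where $(\epsilon_i')$ is a copy of $(\epsilon_i)$
independent of everything else.

If $r_i$ are independent uniform signs and $x\in\R^n$, the Paley--Zygmund
inequality and $\E(x\cdot r)^4\leq3|x|^4$ give
\begin{equation}\label{eq:PZ}
\PP\left(|x\cdot r|\geq\tfrac12|x|\right)\geq\tfrac3{16}.
\end{equation}
A $[0,1]$-valued variable with mean at least $\beta$ is at least $\beta/2$ with
probability at least $\beta/2$. Hence, for $x_i\geq0$ and arbitrary events with
$\PP(E_i)\geq\beta$,
\begin{equation}\label{eq:RevMarkov}
\PP\Big(\sum_{i=1}^nx_i\I_{E_i}\geq\frac\beta2\sum_{i=1}^nx_i\Big)\geq\frac\beta2 .
\end{equation}
The sequences $(\te_i)$ and $(r_i\te_i)$ have the same law. Applying
\eqref{eq:PZ} and Chebyshev's inequality conditionally on $(\te_i)$ shows that,
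for deterministic $b_n>0$,
\begin{equation}\label{eq:SumSq}
\sum_{i=1}^n\te_i=O_p(b_n)\quad\Longleftrightarrow\quad
\sum_{i=1}^n\te_i^{\,2}=O_p(b_n^2).
\end{equation}
Finally, as soon as $x$ is so large that $\PP(|\epsilon_1|\leq x)\geq\frac12$,
\begin{equation}\label{eq:Desym}
\PP(|\epsilon_1|>2x)\leq2\,\PP(|\te_1|>x).
\end{equation}

\subsection{Symmetric Statistics}

Let $Z_1,Z_2,\dots$ be iid and let $Y_n=g_n(Z_1,\dots,Z_n)$ be square integrable,
where each $g_n$ is symmetric in its arguments. The effect of deleting the $i$th
observation is
\[
\Delta_{n,i}=Y_n-g_{n-1}(Z_1,\dots,Z_{i-1},Z_{i+1},\dots,Z_n).
\]

\begin{lemma}\label{lem:Sym}
Let $N\geq1$. Suppose that $\|Y_{2N}\|_2\leq A$ and that, for $N<n\leq2N$,
\[
\E\Big(\sum_{i=1}^n\Delta_{n,i}\Big)^2\leq A^2
\qquad\text{and}\qquad
\E\sum_{i=1}^n\Delta_{n,i}^2\leq A^2 .
\]
Then $\big\|\max_{N\leq n\leq2N}|Y_n|\big\|_2\leq4A$.
\end{lemma}

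\begin{proof}
Let $\mathcal E_n$ consist of the events determined by $(Z_i)$ which are
invariant under permutations of $Z_1,\dots,Z_n$. These $\sigma$-algebras decrease
with $n$. The increment $Y_n-Y_{n-1}=\Delta_{n,n}$ is
$\mathcal E_{n-1}$-measurable, and by exchangeability
$\bar\Delta_n:=\E[\Delta_{n,n}|\mathcal E_n]=\frac1n\sum_i\Delta_{n,i}$. Thus
$\|\bar\Delta_n\|_2\leq A/n$ and
$\E(\Delta_{n,n}-\bar\Delta_n)^2\leq\E\Delta_{n,n}^2\leq A^2/n$. Write
\[
Y_n=Y_{2N}-\sum_{j=n+1}^{2N}\bar\Delta_j
-\sum_{j=n+1}^{2N}(\Delta_{j,j}-\bar\Delta_j).
\]
As $n$ runs down from $2N$ to $N$, the last sum is a martingale for
$(\mathcal E_n)$. Since $\sum_{j=N+1}^{2N}1/j\leq1$, the maxima of the three
terms have $L^2$ norms at most $A$, $A$ and, by Doob's inequality, $2A$.
\end{proof}

\subsection{The Spline Framework}

As in \cite{thorpe18}, the observation functionals belong to a family
$L_t=(\eta_t,\cdot)$ indexed by $t\in\mathcal I$, and we abbreviate
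$L_i=L_{t_i}$ and $\eta_i=\eta_{t_i}$. Here $\mathcal I$ may be any measurable
space for which $t\mapsto\eta_t$ is measurable. The law of $\eta_1$ is called the
\emph{design}, and $\cG=\sigma(t_1,t_2,\dots)$.

\medskip\noindent\textbf{Assumptions:}
\begin{enumerate}
\item\label{A1} $\cH$ is a real, separable, infinite dimensional Hilbert space,
the sum $\cH=\cH_0\oplus\cH_1$ is orthogonal, and $0\leq\dim\cH_0<\infty$.
\item\label{A2} The $t_i$ are iid with law $\phi_T$, the $\epsilon_i$ are iid,
and the two sequences are independent.
\item\label{A3} If $L_t\nu=0$ for $\phi_T$-almost every $t$, then $\nu=0$.
\item\label{A4} For some $\alpha<\infty$ we have $\|\eta_t\|\leq\alpha$ for
$\phi_T$-almost every $t$.
\end{enumerate}

All four are among the hypotheses of \cite[Theorem 3.1]{thorpe18}. They impose no
moment condition on the noise. Define
\[
T_n\nu=(L_1\nu,\dots,L_n\nu),\qquad
U_n=\frac1nT_n^*T_n=\frac1n\sum_{i=1}^n\eta_iL_i,\qquad
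B_{n,\lambda}=\lambda(U_n+\lambda)^{-1},
\]
so that $0\leq B_{n,\lambda}\leq I$. Under Assumptions~\ref{A1}--\ref{A4} the
operator $U=\E[\eta_1L_1]$ is positive, injective and of trace class. It
therefore has an orthonormal eigenbasis $(e_j)$ with eigenvalues $\beta_j>0$
tending to zero.

\begin{lemma}\label{lem:Bias}
Under Assumptions~\ref{A1}--\ref{A3} there is an event $\Omega'$ of probability
one on which $\|B_{n,\lambda}\nu\|\to0$ for every $\nu\in\cH$, as $n\to\infty$
and $\lambda\to0$ jointly.
\end{lemma}

\begin{proof}
Suppose first that Assumption~\ref{A4} holds. The strong law in the space of
Hilbert--Schmidt operators gives $\|U_n-U\|\to0$ almost surely. On this event
\[
\|B_{n,\lambda}Ug\|\leq\|B_{n,\lambda}U_ng\|+\|(U-U_n)g\|
\leq(\lambda+\|U-U_n\|)\|g\|\to0 .
\]
The range of $U$ is dense and $\|B_{n,\lambda}\|\leq1$, so the claim follows. In
general, let $\hat U_n$ and $\hat B_{n,\lambda}$ be built from the vectors
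$\eta_i/\max\{1,\|\eta_i\|\}$, which satisfy all four assumptions. Then
$\hat U_n\leq U_n$, and hence
$\|B_{n,\lambda}\nu\|^2\leq(B_{n,\lambda}\nu,\nu)
\leq(\hat B_{n,\lambda}\nu,\nu)\to0$.
\end{proof}

A component of $\mu$ orthogonal to $\cH_0+\mathrm{span}\{\eta_1,\dots,\eta_n\}$
only adds to the penalty in \eqref{eq:fn}. Minimizing $f_{n,\lambda}$ is thus a
finite dimensional least squares problem, and it has a solution. We let
$\mu^n_\lambda$ be the solution of least norm.

\begin{mydef}
Let $\lambda_n>0$ be deterministic with $\lambda_n\to0$. The spline is
\emph{consistent} if $F(\mu^n_{\lambda_n})\to F(\mu^\dagger)$ in probability for
each $F\in\cH^*$. It is \emph{almost surely consistent} if, for each
$F\in\cH^*$, this convergence holds with probability one.
\end{mydef}

The next lemma removes both the bias and the unpenalized space. Put
\[
\theta_{n,\lambda}=(U_n+\lambda)^{-1}\frac1n\sum_{i=1}^n\epsilon_i\eta_i,
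\qquad
w_{n,\lambda}(\xi)=\frac1nT_n(U_n+\lambda)^{-1}\xi\in\R^n .
\]
The weights $w_{n,\lambda}(\xi)$ are $\cG$-measurable and
$(\xi,\theta_{n,\lambda})=w_{n,\lambda}(\xi)\cdot\epsilon$.

\begin{lemma}\label{lem:Reduce}
Let Assumptions~\ref{A1}--\ref{A3} hold, let $\bar\lambda_n\to0$ and write
$d_{n,\lambda}=\mu^n_\lambda-\mu^\dagger$. On $\Omega'$ there are numbers
$\delta_n\to0$ such that, for all large $n$ and all
$0<\lambda\leq\bar\lambda_n$,
\begin{equation}\label{eq:Reduce}
\|d_{n,\lambda}-\theta_{n,\lambda}\|\leq
2\delta_n\big(1+\min\{\|\chi_0d_{n,\lambda}\|,\|\chi_0\theta_{n,\lambda}\|\}\big).
\end{equation}
In particular the spline is consistent (almost surely consistent) if and only if
$w_{n,\lambda_n}(\xi)\cdot\epsilon\to0$ in probability (almost surely) for each
$\xi\in\cH$.
\end{lemma}

\begin{proof}
We drop the subscripts $n,\lambda$. The normal equation
$(U_n+\lambda\chi_1)\mu^n_\lambda=\frac1n\sum_iy_i\eta_i$ rearranges to
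\[
d=\theta-B\chi_1\mu^\dagger+B\chi_0d .
\]
Let
$\delta_n=\sup_{\lambda\leq\bar\lambda_n}(\|B\chi_1\mu^\dagger\|+\|B\chi_0\|)$.
This tends to zero on $\Omega'$ because $\chi_0$ has finite rank. We have
\[
\|d-\theta\|\leq\delta_n(1+\|\chi_0d\|)
\leq\delta_n(1+\|\chi_0\theta\|+\|d-\theta\|),
\]
which gives \eqref{eq:Reduce} once $\delta_n\leq\frac12$. For the last assertion,
note that $\|\chi_0d\|$ and $\|\chi_0\theta\|$ are each determined by finitely
many functionals. If all functionals of $d$, or all functionals of $\theta$, tend
to zero in one of the two modes, then so does $\|d-\theta\|$.
\end{proof}

We record two facts about the weights. First,
\begin{equation}\label{eq:wBound}
|w_{n,\lambda}(\xi)|^2=\frac1n\big(\xi,U_n(U_n+\lambda)^{-2}\xi\big)
\leq\frac{(\xi,B_{n,\lambda}\xi)}{n\lambda}.
\end{equation}
Second, let Assumption~\ref{A4} hold, let $g\in\cH$ and put $z=(U-U_n)g$. Since
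$(U+\lambda)g=(U_n+\lambda)g+z$, applying \eqref{eq:wBound} to $z$ gives
\begin{equation}\label{eq:wApprox}
\big|n\,w_{n,\lambda}\big((U+\lambda)g\big)-T_ng\big|^2
\leq\frac n\lambda(z,B_{n,\lambda}z),
\qquad\text{where}\qquad
\E\|z\|^2\leq\frac{\alpha^2}{n}(g,Ug).
\end{equation}

\section{Consistency}\label{sec:Cons}

We begin with the conditions on the noise and the three main theorems. The
proofs occupy the four subsections which follow.

\medskip\noindent\textbf{Noise conditions:} For $0<p\leq1$ put
$q=\frac{2}{2-p}\in(1,2]$. If $p<1$ the conditions are
\begin{align*}
\cP\qquad&\E\epsilon_1=0\quad\text{and}\quad
\sup_{x>0}\,x^q\,\PP(|\epsilon_1|>x)<\infty,\\
\cS\qquad&\E\epsilon_1=0\quad\text{and}\quad
\int_1^\infty\big(x^q\,\PP(|\epsilon_1|>x)\big)^{\frac2{2-q}}\,
\frac{\mathrm dx}{x}<\infty .
\end{align*}
If $p=1$, both \cP{} and \cS{} mean that $\E\epsilon_1=0$ and
$\E\epsilon_1^2<\infty$.

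\medskip
For $p<1$ these tail conditions define the Lorentz spaces $L^{q,\infty}$ and
$L^{q,2/(1-p)}$. We will use them in a discrete form. Let
\begin{equation}\label{eq:h}
b_j=2^{j/q},\qquad h_j=2^j\,\PP(|\epsilon_1|>b_j),\qquad j\in\mathbb Z .
\end{equation}
On $[b_j,b_{j+1}]$ we have $\frac12h_{j+1}\leq x^q\PP(|\epsilon_1|>x)\leq2h_j$,
and always $h_j\leq2^j$. So the tail condition in \cP{} says that
$h\in\ell^\infty$, and the one in \cS{} says that $h\in\ell^{2/(2-q)}$. For
comparison, $\E|\epsilon_1|^q<\infty$ says that $h\in\ell^1$.

\begin{theorem}\label{thm:Main}
Let Assumptions~\ref{A1}--\ref{A4} hold. Take $0<p\leq1$, $c>0$, a sequence
$\bar\lambda_n\geq cn^{-p}$ tending to zero, and $F\in\cH^*$. Define
\[
D_n=\sup_{cn^{-p}\leq\lambda\leq\bar\lambda_n}
\big|F(\mu^n_\lambda)-F(\mu^\dagger)\big| .
\]
\begin{enumerate}[label=(\roman*)]
\item Under \cP{}, $D_n\to0$ in probability.
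\item Under \cS{}, $D_n\to0$ almost surely. The exceptional null set can be
chosen independently of $c$, $(\bar\lambda_n)$ and $\mu^\dagger$.
\end{enumerate}
\end{theorem}

\begin{remark}
Centered noise of finite variance satisfies \cS{} for every $p\in(0,1]$. In the
setting of \cite{thorpe18} we therefore have
$F(\mu^n_{\hat\lambda_n})\to F(\mu^\dagger)$ almost surely for any data dependent
coefficients such that, almost surely, $\hat\lambda_n\to0$ and
$\liminf_nn\hat\lambda_n>0$. The null set may depend on $F$; we do not assert
that the estimators are bounded in $\cH$.
\end{remark}

For convergence in probability along a single sequence, neither a power law nor a
bounded design is required.

\begin{theorem}\label{thm:General}
Let Assumptions~\ref{A1}--\ref{A3} hold. If $\lambda_n\to0$ and
$\bar\epsilon_n=O_p(\sqrt{\lambda_n})$, then the spline is consistent.
\end{theorem}

The converse statements need some information about the design.

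\begin{mydef}\label{def:Design}
Let Assumptions~\ref{A1}--\ref{A4} hold. The design is \emph{compact} if $\eta_1$
lies almost surely in a fixed compact subset of $\cH$. It is \emph{regular} if
there is $C_0$ such that for every $\tau\in(0,1]$ some $u\in\cH$ satisfies
\begin{equation}\label{eq:Test}
(u,Uu)=1,\qquad\|(U+\tau)u\|\leq C_0\sqrt\tau,
\end{equation}
and $|L_tu|\leq C_0$ for $\phi_T$-almost every $t$. We call such a $u$ a
\emph{test vector at scale $\tau$}.
\end{mydef}

If $\mathcal I$ is compact and $t\mapsto\eta_t$ is continuous, the design is
compact. Section~\ref{sec:Ex} shows that the special spline, with a design
density bounded above and below, is regular.

\begin{theorem}\label{thm:Sharp}
Let Assumptions~\ref{A1}--\ref{A4} hold, let $\lambda_n\to0$, and suppose that
$\epsilon_1$ is not almost surely constant. The following hold for every
$\mu^\dagger\in\cH$.
\begin{enumerate}[label=(\roman*)]
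\item If the design is compact and $n\lambda_n\to0$, the spline is not
consistent.
\item If the design is regular and the spline is consistent, then
$\liminf_nn\lambda_n>0$ and $\frac1n\sum_{i\leq n}\te_i=O_p(\sqrt{\lambda_n})$.
\item Let the design be regular and $\lambda_n=n^{-p}$. If the spline is
consistent, then $p\leq1$, $\epsilon_1$ is integrable, and
$\epsilon_1-\E\epsilon_1$ satisfies \cP{}. If it is almost surely consistent,
then $\epsilon_1-\E\epsilon_1$ satisfies \cS{}.
\end{enumerate}
\end{theorem}

If the noise is symmetric then
$\PP(|\bar\epsilon_n|>x)\leq2\PP(|\frac1n\sum_{i\leq n}\te_i|>x)$. Part (ii) thus
shows that, for regular designs, the condition on $\bar\epsilon_n$ in
Theorem~\ref{thm:General} is necessary whenever the noise is symmetric. It is
also necessary when the noise is centered with finite positive variance, since it
then reads $\liminf_nn\lambda_n>0$.

\begin{remark}
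Some hypothesis on the design is needed in Theorem~\ref{thm:Sharp}. Take
$\cH=\cH_1=\ell^2$, $L_t\mu=\mu_t$, a law $\phi_T$ charging every point of
$\mathbb N$, and centered noise of variance $\sigma^2$. If coordinate $j$ has
been observed $N_j$ times, the conditional variance of
$w_{n,\lambda}(\xi)\cdot\epsilon$ is at most
$\sigma^2\sum_j\xi_j^2/\max\{N_j,1\}$. This tends to zero, so the spline is
consistent for every sequence $\lambda_n\to0$.
\end{remark}

\subsection{A Maximal Inequality}\label{subsec:Max}

In this subsection and the next, Assumptions~\ref{A1}--\ref{A4} hold, $\xi\neq0$
is fixed, and $w_{n,\lambda}=w_{n,\lambda}(\xi)$. We measure the size of $\xi$ at
a given scale by the positive functions
\[
v(\lambda)=\sum_j(\xi,e_j)^2\frac{\lambda\beta_j}{(\beta_j+\lambda)^2},
\qquad
V(\tau)=\int_1^\infty v(s\tau)^{1/2}s^{-3/2}\dd s .
\]

\begin{lemma}\label{lem:Var}
Let $c>0$ and $\kappa=1+\alpha^2/c$.
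\begin{enumerate}[label=(\roman*)]
\item If $\rho\geq c$ and $N\leq n\leq2N$, then
$\E|w_{n,\rho/n}|^2\leq4\kappa\,v(\rho/N)/\rho$.
\item For all $\tau,p>0$ we have
$\sum_{k\geq0}V(2^{-kp}\tau)^2\leq8\|\xi\|^2/(1-2^{-p})$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\lambda=\rho/n$ and $g=(U+\lambda)^{-1}\xi$, so that
$(g,Ug)=v(\lambda)/\lambda$. From \eqref{eq:wApprox} and $\E|T_ng|^2=n(g,Ug)$,
\[
\E|w_{n,\lambda}|^2\leq\frac2n\Big(1+\frac{\alpha^2}{n\lambda}\Big)(g,Ug)
\leq\frac{2\kappa\,v(\rho/n)}{\rho}.
\]
The function $\lambda v(\lambda)$ is increasing, so $v(\rho/n)\leq2v(\rho/N)$.

(ii) Since
$\lambda\beta/(\beta+\lambda)^2\leq\min\{\lambda/\beta,\beta/\lambda\}$, summing
two geometric series gives $\sum_kv(2^{-kp}s\tau)\leq2\|\xi\|^2/(1-2^{-p})$ for
every $s>0$. Now apply Minkowski's integral inequality.
\end{proof}

\begin{proposition}\label{prop:Max}
Let $\zeta_i$ be iid, independent of $\cG$, and centered with variance
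$\sigma^2$. Suppose $N\tau\geq c>0$ and put $\kappa=1+\alpha^2/c$. Then
\begin{align}
\E\max_{N\leq n\leq2N}\,\sup_{\lambda\geq\tau}\,(w_{n,\lambda}\cdot\zeta)^2
&\leq576\,\kappa^3\sigma^2\,\frac{V(\tau)^2}{N\tau},\label{eq:Max}\\
\E\max_{N\leq n\leq2N}\,\sup_{\lambda\geq\tau}\,|w_{n,\lambda}|^2
&\leq576\,\kappa^3\,\frac{V(\tau)^2}{N\tau}.\label{eq:MaxW}
\end{align}
\end{proposition}

\begin{proof}
We work with $\rho=n\lambda$, which is held fixed when an observation is deleted.
Let $K=T_nT_n^*$ be the Gram matrix, let $x=T_n\xi$, and identify $\zeta$ with
its first $n$ entries. Put
\[
R=(K+\rho)^{-1},\qquad M=\rho R,\qquad w=w_{n,\rho/n}=Rx .
\]
Then $0<M\leq I$ and $-\rho\,\partial_\rho R=MR$. Define
\[
X_n(\rho)=x\cdot R\zeta=w\cdot\zeta,\qquad
Y_n(\rho)=-\rho X_n'(\rho)=w\cdot M\zeta .
\]
Both are symmetric functions of the pairs $(t_i,\zeta_i)$, $i\leq n$. We fix
$\rho\geq c$ and apply Lemma~\ref{lem:Sym} to $Y_n(\rho)$.

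Delete row and column $i$ of $K+\rho$, invert, and fill the missing row and
column with zeros. By the block inversion formula the resulting matrix has
entries $R_{jk}-R_{ji}R_{ik}/R_{ii}$. Deleting the $i$th observation therefore
lowers $X_n(\rho)$ by $(Rx)_i(R\zeta)_i/R_{ii}$. Applying $-\rho\,\partial_\rho$
to this expression, we find that it lowers $Y_n(\rho)$ by
\begin{equation}\label{eq:Delta}
\Delta_{n,i}=\frac{(Mw)_i}{M_{ii}}(M\zeta)_i+\frac{w_i}{M_{ii}}(M^2\zeta)_i
-\frac{w_i(M^2)_{ii}}{M_{ii}^2}(M\zeta)_i .
\end{equation}
The Cauchy--Schwarz inequality gives $R_{ii}(K_{ii}+\rho)\geq1$, so
$M_{ii}\geq\rho/(\alpha^2+\rho)\geq1/\kappa$. Also $(M^2)_{ii}\leq M_{ii}$. Each
of the three terms in \eqref{eq:Delta} thus has the form $a_i(D\zeta)_i$, where
the vector $a$ and the symmetric matrix $D$ are $\cG$-measurable,
$|a|\leq\kappa|w|$ and $\|D\|\leq1$. For such a term,
\[
\E\Big[\Big(\sum_ia_i(D\zeta)_i\Big)^2\,\Big|\,\cG\Big]
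=\sigma^2|Da|^2\leq\sigma^2|a|^2,
\qquad
\E\Big[\sum_ia_i^2(D\zeta)_i^2\,\Big|\,\cG\Big]
=\sigma^2\sum_ia_i^2(D^2)_{ii}\leq\sigma^2|a|^2 .
\]
Moreover $\E[Y_n(\rho)^2|\cG]\leq\sigma^2|w|^2$. By Lemma~\ref{lem:Var}(i), the
hypotheses of Lemma~\ref{lem:Sym} hold with
$A=3\kappa\sigma(4\kappa\,v(\rho/N)/\rho)^{1/2}$. Hence
\[
\Big\|\max_{N\leq n\leq2N}|Y_n(\rho)|\Big\|_2
\leq24\,\kappa^{3/2}\sigma\,v(\rho/N)^{1/2}\rho^{-1/2}.
\]
Since $X_n(\rho)\to0$ as $\rho\to\infty$, for $n\geq N$ and $\lambda\geq\tau$ we
have $|X_n(n\lambda)|\leq\int_{N\tau}^\infty|Y_n(\rho)|\rho^{-1}\dd\rho$. Now
\eqref{eq:Max} follows from Minkowski's inequality and
\[
\int_{N\tau}^\infty v(\rho/N)^{1/2}\rho^{-3/2}\dd\rho=(N\tau)^{-1/2}V(\tau).
\]
For \eqref{eq:MaxW}, let the $\zeta_i$ be uniform signs. Each
$|w_{n,\lambda}|^2=\E[(w_{n,\lambda}\cdot\zeta)^2|\cG]$ is then at most the
conditional expectation of the supremum in \eqref{eq:Max}.
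\end{proof}

\subsection{Convergence - Proof of Theorem~\ref{thm:Main}}

For $k\geq0$ let $\tau_k=c\,2^{-(k+1)p}$, and for a real sequence $z$ let
\[
W_k(z)=\max_{2^k\leq n\leq2^{k+1}}\,\sup_{\lambda\geq\tau_k}
|w_{n,\lambda}\cdot z| .
\]
It is enough to prove, for each $\xi\neq0$, that $W_k(\epsilon)\to0$ in
probability under \cP{} and almost surely under \cS{}. Indeed, we can apply this
to the representer of $F$ and to a basis of $\cH_0$, and then use
\eqref{eq:Reduce}. Neither $W_k(\epsilon)$ nor $\Omega'$ involves $\mu^\dagger$
or $\bar\lambda_n$, and it suffices to consider $c=1,\frac12,\frac13,\dots$. This
gives the statement about the null set.

\paragraph*{Step 1: truncation.}
Define
\[
a_k=\sum_{l\geq0}2^{-l/2}V(\tau_{k+l}),\qquad x_k=\frac{b_k}{a_k},\qquad
\pi_k=2^k\,\E\,\psi\Big(\frac{|\epsilon_1|}{x_k}\Big),
\]
where $b_k=2^{k/q}$ and $\psi(y)=\min\{y^2,y\}$. By Lemma~\ref{lem:Var}(ii) we
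have $a\in\ell^2$. Also $a_k\geq V(\tau_k)>0$ and $a_{k+1}\leq\sqrt2\,a_k$. Fix
$k$ and put
\[
m_k=\E\big[\epsilon_1\I_{|\epsilon_1|\leq x_k}\big]
=-\E\big[\epsilon_1\I_{|\epsilon_1|>x_k}\big],\qquad
\zeta_i=\epsilon_i\I_{|\epsilon_i|\leq x_k}-m_k .
\]
The definition of $\pi_k$ gives
\[
\PP\Big(\max_{i\leq2^{k+1}}|\epsilon_i|>x_k\Big)\leq2\pi_k,\qquad
\E\zeta_1^2\leq2^{-k}x_k^2\pi_k,\qquad |m_k|\leq2^{-k}x_k\pi_k .
\]
Because $p\leq1$ we have $2^k\tau_k\geq c/2$, so Proposition~\ref{prop:Max}
applies with a constant independent of $k$. Because $2/q=2-p$ we have
$V(\tau_k)^2/(2^k\tau_k)\leq C2^kx_k^{-2}$. Let $\mathbf 1=(1,1,\dots)$ and note
that $|w_{n,\lambda}\cdot\mathbf 1|^2\leq n|w_{n,\lambda}|^2$. Then
\eqref{eq:Max} and \eqref{eq:MaxW} yield
\[
\E W_k(\zeta)^2\leq C\pi_k,\qquad \E W_k(m_k\mathbf 1)^2\leq C\pi_k^2 .
\]
If $\max_{i\leq2^{k+1}}|\epsilon_i|\leq x_k$, then
$W_k(\epsilon)\leq W_k(\zeta)+W_k(m_k\mathbf 1)$. So for every $\delta>0$,
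\begin{equation}\label{eq:Block}
\PP(W_k(\epsilon)>\delta)\leq2\pi_k+C\delta^{-2}(\pi_k+\pi_k^2).
\end{equation}
By \eqref{eq:Block} and the Borel--Cantelli lemma, it remains to show that
$\pi_k\to0$ under \cP{} and that $\sum_k\pi_k<\infty$ under \cS{}.

\paragraph*{Step 2: summation over scales.}
If $p=1$ then $b_k^2=2^k$ and $\pi_k\leq a_k^2\,\E\epsilon_1^2$, which is
summable. Let $p<1$, so that $1<q<2$. Split the expectation over the events
$b_j<|\epsilon_1|\leq b_{j+1}$, $j\in\mathbb Z$. Using $\psi(2y)\leq4\psi(y)$,
$2^k=a_k^qx_k^q$ and $2^j=b_j^q$, we obtain
\begin{equation}\label{eq:pi}
\pi_k\leq4\sum_{j}2^{k-j}h_j\,\psi\Big(\frac{b_j}{x_k}\Big)
=4a_k^q\sum_j\Psi_{kj}h_j,\qquad
\Psi_{kj}=\min\Big\{\Big(\frac{b_j}{x_k}\Big)^{2-q},
\Big(\frac{b_j}{x_k}\Big)^{1-q}\Big\}.
\end{equation}
Here $2-q>0>1-q$, while $b_{j+1}/b_j=2^{1/q}$ and
$x_{k+1}/x_k\geq2^{1/q-1/2}>1$. Comparison with geometric series shows that the
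row sums and the column sums of $\Psi$ are uniformly bounded. By Schur's test,
$\Psi$ is bounded on $\ell^s$ for $1\leq s\leq\infty$.

Under \cP{} the sequence $\Psi h$ is bounded, so $\pi_k\leq Ca_k^q\to0$. Under
\cS{} it lies in $\ell^{2/(2-q)}$, while $(a_k^q)\in\ell^{2/q}$. These exponents
are conjugate, so \eqref{eq:pi} and H\"older's inequality give
$\sum_k\pi_k<\infty$. \qed

\subsection{General Scalings - Proof of Theorem~\ref{thm:General}}

The hypothesis gives $\sum_{i\leq n}\te_i=O_p(n\sqrt{\lambda_n})$, so
$\sum_{i\leq n}\te_i^{\,2}=O_p(n^2\lambda_n)$ by \eqref{eq:SumSq}. Let $a$ be a
median of $\epsilon_1$. Given $(\epsilon_i)$, each event
$|\te_i|\geq|\epsilon_i-a|$ has probability at least $\frac12$. By
\eqref{eq:RevMarkov}, the inequality
$\sum_{i\leq n}\te_i^{\,2}\geq\frac14\sum_{i\leq n}(\epsilon_i-a)^2$ then has
conditional probability at least $\frac14$. It follows that
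\[
\sum_{i=1}^n(\epsilon_i-\bar\epsilon_n)^2\leq\sum_{i=1}^n(\epsilon_i-a)^2
=O_p(n^2\lambda_n).
\]
Fix $\xi$, let $w=w_{n,\lambda_n}(\xi)$, and let $\bar w$ be the mean of its
entries. By \eqref{eq:wBound} and Lemma~\ref{lem:Bias}, $n\lambda_n|w|^2\to0$
almost surely. If $\Pi$ is an independent uniform permutation of
$\{1,\dots,n\}$, then $S_n=\sum_iw_i\epsilon_{\Pi(i)}$ has the law of
$w\cdot\epsilon$. For $n\geq2$, averaging over $\Pi$ alone gives
\begin{align*}
\E[S_n^2\,|\,\cG,(\epsilon_i)]
&=(n\bar w\bar\epsilon_n)^2+\frac1{n-1}\sum_i(w_i-\bar w)^2
\sum_i(\epsilon_i-\bar\epsilon_n)^2\\
&\leq|w|^2\Big(n\bar\epsilon_n^{\,2}
+\frac1{n-1}\sum_i(\epsilon_i-\bar\epsilon_n)^2\Big)
=|w|^2\,O_p(n\lambda_n)=o_p(1).
\end{align*}
The conditional Chebyshev inequality shows that $w\cdot\epsilon\to0$ in
probability, and Lemma~\ref{lem:Reduce} completes the proof. \qed

\subsection{Sharpness of the Conditions - Proof of Theorem~\ref{thm:Sharp}}

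We now write $w_n(\xi)=w_{n,\lambda_n}(\xi)$ and $B_n=B_{n,\lambda_n}$. The first
lemma allows the functional to vary with the sample size.

\begin{lemma}\label{lem:Signs}
Let $(\xi_k)$ be a bounded sequence in $\cH$, let $n_k\to\infty$, and define
$Q_k\geq0$ by $Q_k^2=\sum_{i\leq n_k}w_{n_k}(\xi_k)_i^2\,\te_i^{\,2}$. If the
spline is consistent, then $Q_k=O_p(1)$. If it is almost surely consistent, then
$a_kQ_k\to0$ almost surely for each non-negative $a\in\ell^2$.
\end{lemma}

\begin{proof}
Fix a non-negative $a\in\ell^2$. Let $(r_i)$ and $(s_l)$ be independent uniform
signs, independent of everything else. The series $\xi=\sum_ls_la_l\xi_l$
converges in $\cH$ almost surely. Put
\[
\Phi_k=\sum_{i\leq n_k}w_{n_k}(\xi)_i\,r_i\te_i .
\]
By Lemma~\ref{lem:Reduce}, applied to $\epsilon$ and to $\epsilon'$, we have
$\Phi_k\to0$ in the assumed mode for almost every fixed $(s_l)$. By Fubini's
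theorem and dominated convergence, the same is true when $(s_l)$ is random.

The coefficient of $s_k$ in $\Phi_k$ is $a_k\sum_iw_{n_k}(\xi_k)_ir_i\te_i$. For
at least one of the two values of $s_k$, the modulus of $\Phi_k$ is no smaller
than that of this coefficient. Together with \eqref{eq:PZ} this gives
\begin{equation}\label{eq:Phi}
\PP\big(|\Phi_k|\geq\tfrac12a_kQ_k\,\big|\,\cG,(\te_i)\big)\geq\tfrac3{32}.
\end{equation}
If $\Phi_k\to0$ almost surely, then for almost every realization of the $t_i$ and
$\te_i$ it tends to zero in conditional probability. So \eqref{eq:Phi} forces
$a_kQ_k\to0$ almost surely.

If $\Phi_k\to0$ in probability, then
$\PP(a_kQ_k>2\delta)\leq\frac{32}3\PP(|\Phi_k|>\delta)\to0$ for every $\delta>0$.
Were $Q_k$ not bounded in probability, there would be $k_1<k_2<\dots$ with
$\inf_j\PP(Q_{k_j}>j)>0$. Taking $a_{k_j}=1/j$, and $a_k=0$ for all other $k$,
would give a contradiction.
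\end{proof}

\begin{lemma}\label{lem:Small}
Let $n_k\to\infty$ and $(u_k,Uu_k)=1$. Suppose either that the design is compact,
or that $|L_tu_k|\leq C_0$ for all $k$ and almost every $t$. Then
$z_k=(U-U_{n_k})u_k$ satisfies $n_k(z_k,B_{n_k}z_k)\to0$ in probability.
\end{lemma}

\begin{proof}
Given $\delta>0$, there is an orthogonal projection $P$ of finite rank with
\[
\sup_k\E\big[(L_1u_k)^2\|(I-P)\eta_1\|^2\big]\leq\delta .
\]
In the first case this holds because $\|(I-P)\eta_1\|$ can be made uniformly
small, and in the second by dominated convergence. Consequently
$n_k\E\|(I-P)z_k\|^2\leq\delta$, while $n_k\E\|z_k\|^2\leq\alpha^2$. Now
\[
(z_k,B_{n_k}z_k)\leq2\|B_{n_k}P\|\,\|z_k\|^2+2\|(I-P)z_k\|^2,
\]
and $\|B_{n_k}P\|\to0$ almost surely by Lemma~\ref{lem:Bias}. Since $\delta$ is
arbitrary, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Sharp}]
\textbf{Step 1: too little regularization.}
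Suppose that the design is compact and $n\lambda_n\to0$, or that it is regular
and $\liminf_nn\lambda_n=0$. We show that the spline is not consistent.

Fix $\delta>0$. There are $n_k\to\infty$, scales $\tau_k$, and vectors $u_k$
satisfying \eqref{eq:Test} at scale $\tau_k$, such that
\[
n_k\tau_k\to\delta,\qquad n_k\lambda_{n_k}\to0,
\]
and Lemma~\ref{lem:Small} applies. In the compact case take $\tau_k=\beta_k$,
$u_k=e_k/\sqrt{\beta_k}$, $n_k=\lceil\delta/\beta_k\rceil$ and $C_0=2$. In the
regular case choose $n_k\geq\delta$ with $n_k\lambda_{n_k}\to0$, and take a test
vector at scale $\tau_k=\delta/n_k$.

Since $U$ is positive, \eqref{eq:Test} implies $\|Uu_k\|\leq C_0\tau_k^{1/2}$ and
$\|u_k\|\leq C_0\tau_k^{-1/2}$. Put $\xi_k=\tau_k^{-1/2}Uu_k$, so that
$\|\xi_k\|\leq C_0$. Writing $n=n_k$ and $Uu_k=U_nu_k+z_k$, we have
\[
\|B_n\xi_k\|^2\leq\frac2{\tau_k}
\big(\lambda_n(u_k,U_nu_k)+(z_k,B_nz_k)\big)=o_p(1),
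\]
by Lemma~\ref{lem:Small}, $\E(u_k,U_nu_k)=1$ and $\lambda_n/\tau_k\to0$.
Therefore
\[
w_n(\xi_k)\cdot T_nu_k=(\xi_k,u_k)-(B_n\xi_k,u_k)=\tau_k^{-1/2}(1+o_p(1)).
\]
Markov's inequality gives $\PP(|T_nu_k|^2\leq4n)\geq\frac34$. By the
Cauchy--Schwarz inequality, $\PP(|w_n(\xi_k)|^2\geq\frac1{5\delta})\geq\frac12$
for all large $k$.

Now let $\delta=1/(5j)$ and pick one sufficiently large $k$ for each
$j\in\mathbb N$. After relabeling we have $n_j\to\infty$ and $\|\xi_j\|\leq C_0$
with $\PP(|w_{n_j}(\xi_j)|^2\geq j)\geq\frac12$. As the noise is not constant,
$\beta:=\PP(|\te_1|\geq x)>0$ for some $x>0$. Applying \eqref{eq:RevMarkov}
conditionally on $\cG$ gives $\PP(Q_j^2\geq\beta x^2j/2)\geq\beta/4$. By
Lemma~\ref{lem:Signs} the spline is not consistent. This proves (i) and the first
assertion of (ii).

\medskip\noindent\textbf{Step 2: many weights are large.}
From now on the design is regular and the spline is consistent, so that
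$\liminf_nn\lambda_n>0$. For large $n$ let $u_n$ be a test vector at scale
$\lambda_n$, and put $\xi_n=\lambda_n^{-1/2}(U+\lambda_n)u_n$. Then
$\|\xi_n\|\leq C_0$. By \eqref{eq:wApprox} and Lemma~\ref{lem:Small},
\begin{equation}\label{eq:Flat}
\big|n\sqrt{\lambda_n}\,w_n(\xi_n)-T_nu_n\big|^2=o_p(1/\lambda_n)=o_p(n).
\end{equation}
From $\E(L_1u_n)^2=1$ and $|L_1u_n|\leq C_0$ we get
$\PP(|L_1u_n|\geq\frac12)\geq3\gamma$, where $\gamma=1/(4C_0^2)$. By Chebyshev's
inequality, at least $\frac32\gamma n-o_p(n)$ indices $i\in(n/2,n]$ satisfy
$|L_iu_n|\geq\frac12$. Only $o_p(n)$ entries of the vector in \eqref{eq:Flat}
exceed $\frac14$ in modulus. Hence the $\cG$-measurable sets
\[
J_n=\Big\{i:\ \frac n2<i\leq n,\quad
|w_n(\xi_n)_i|\geq\frac1{4n\sqrt{\lambda_n}}\Big\}
\]
satisfy $\PP(\#J_n\geq\gamma n)\to1$.

\medskip\noindent\textbf{Step 3: convergence in probability.}
Lemma~\ref{lem:Signs} gives $\sum_{i\in J_n}\te_i^{\,2}=O_p(n^2\lambda_n)$. The
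$\te_i$ are iid and independent of $J_n$, so the same bound holds for the sum
over any fixed set of at most $\lceil\gamma n\rceil$ indices. A bounded number of
such sets cover $\{1,\dots,n\}$. Thus
\begin{equation}\label{eq:Nec}
\sum_{i=1}^n\te_i^{\,2}=O_p(n^2\lambda_n),
\end{equation}
and (ii) follows from \eqref{eq:SumSq}.

Let $\lambda_n=n^{-p}$. Step 1 shows that $p\leq1$. If $p=1$, then \eqref{eq:Nec}
and the strong law for non-negative variables give $\E\te_1^{\,2}<\infty$. By
\eqref{eq:Desym} we get $\E\epsilon_1^2<\infty$, which proves both parts of (iii)
in this case. If $p<1$, then \eqref{eq:Nec} provides $C$ such that, for large
$n$,
\[
\tfrac12\leq\PP\Big(\max_{i\leq n}|\te_i|\leq Cn^{1/q}\Big)
\leq\exp\big(-n\,\PP(|\te_1|>Cn^{1/q})\big).
\]
With \eqref{eq:Desym} this shows that $x^q\PP(|\epsilon_1|>x)$ is bounded. As
$q>1$, the noise is integrable. The tail conditions in \cP{} and \cS{} are
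unaffected by adding a constant, so $\epsilon_1-\E\epsilon_1$ satisfies \cP{}.

\medskip\noindent\textbf{Step 4: almost sure convergence.}
Let $p<1$ and let the spline be almost surely consistent. For $n=2^k$ we have
$n\sqrt{\lambda_n}=b_k$. Fix a non-negative $a\in\ell^2$. By
Lemma~\ref{lem:Signs},
\[
\frac{a_k}{b_k}\max_{i\in J_{2^k}}|\te_i|\to0\qquad\text{almost surely,}
\]
where an empty maximum is zero. The sets $J_{2^k}$ are disjoint, so the second
Borel--Cantelli lemma, applied conditionally on $\cG$, gives
\[
\sum_k\#J_{2^k}\;\PP\big(a_k|\te_1|>\tfrac12b_k\big)<\infty
\qquad\text{almost surely.}
\]
For large $k$ the event $\#J_{2^k}\geq\gamma2^k$ has probability at least
$\frac12$. Applying \eqref{eq:RevMarkov} to partial sums, we see that
$\sum_k2^k\PP(a_k|\te_1|>\frac12b_k)$ must converge. By \eqref{eq:Desym},
\begin{equation}\label{eq:Series}
\sum_{k\geq0}2^k\,\PP(a_k|\epsilon_1|>b_k)<\infty
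\qquad\text{for every non-negative }a\in\ell^2 .
\end{equation}

We conclude by duality. Let $(c_j)_{j\geq0}\in\ell^{2/q}$ be positive; we claim
that $\sum_jc_jh_j<\infty$. Replacing $c_j$ by the larger sequence
$\sum_{i\leq j}2^{-(j-i)/2}c_i$, which is again in $\ell^{2/q}$, we may assume
that $c_{j+1}\geq c_j/\sqrt2$. Then $j+\log_2c_j$ increases by at least $\frac12$
at each step. So $k(j)=\lfloor j+\log_2c_j\rfloor$ tends to infinity and takes
each value at most twice. Put $a_k=\max\{c_j^{1/q}:k(j)=k\}$, so that
$a\in\ell^2$. For $k=k(j)$ we have $2^k\leq2^jc_j<2^{k+1}$. Hence
$a_kb_j\geq b_k$ and
\[
c_jh_j=2^jc_j\,\PP(|\epsilon_1|>b_j)\leq2^{k+1}\,\PP(a_k|\epsilon_1|>b_k).
\]
The claim follows from \eqref{eq:Series}. By the converse of H\"older's
inequality, $h\in\ell^{2/(2-q)}$, which is the tail condition in \cS{}.
\end{proof}

\section{Application to the Special Spline Model}\label{sec:Ex}

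Let $m\geq1$, $\cH=H^m([0,1])$ and $L_t\mu=\mu(t)$, with
\[
\|\mu\|^2=\sum_{j=0}^{m-1}|\nabla^j\mu(0)|^2+\int_0^1|\nabla^m\mu(t)|^2\dd t .
\]
Take $\cH_0$ to be the polynomials of degree less than $m$. The penalty in
\eqref{eq:fn} is then $\lambda\|\nabla^m\mu\|_{L^2}^2$. There are two properties
to check.

\paragraph*{1. The design is compact.}
Taylor's formula gives $|\mu(t)|\leq C\|\mu\|$ and
$|\mu(t)-\mu(s)|\leq C|t-s|^{1/2}\|\mu\|$. So $t\mapsto\eta_t$ is bounded and
continuous on $[0,1]$. Assumption~\ref{A3} holds whenever $\phi_T$ has support
$[0,1]$. For any such $\phi_T$, and centered noise of finite positive variance,
Theorems~\ref{thm:Main} and~\ref{thm:Sharp}(i) show that the spline with
$\lambda_n=n^{-p}$ is almost surely consistent for $0<p\leq1$ and is not
consistent for $p>1$.

\paragraph*{2. The design is regular.}
Suppose that $\phi_T$ has a density bounded above and away from zero. Fix an
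$(m+1)$-dimensional subspace $\mathcal W\subset C_c^\infty(0,1)$. Given
$\tau\in(0,1]$, let $N=\lceil\tau^{-1/(2m)}\rceil$, so that
$2^{-m}\sqrt\tau\leq N^{-m}\leq\sqrt\tau$. On each interval $I_j=[j/N,(j+1)/N]$,
$0\leq j<N$, put $u(t)=g_j(Nt-j)$. Here $g_j\in\mathcal W$ has unit $L^2$ norm
and is chosen so that
\[
\int_{I_j}u(t)\,t^l\,\phi_T(\mathrm dt)=0,\qquad l=0,\dots,m-1 .
\]
This is possible because only $m$ linear conditions are imposed. Then
$\|u\|_{L^2}=1$, so $(u,Uu)$ is bounded above and away from zero. All norms on
$\mathcal W$ are equivalent, so $\sup_t|u(t)|\leq C$ and $\|u\|\leq CN^m$.

For $\nu\in\cH$ let $\nu_j$ be its Taylor polynomial of degree $m-1$ at $j/N$.
Applying Poincar\'e's inequality $m$ times gives
$\|\nu-\nu_j\|_{L^2(I_j)}\leq N^{-m}\|\nabla^m\nu\|_{L^2(I_j)}$. Therefore
\[
|(Uu,\nu)|=\Big|\sum_j\int_{I_j}u\,(\nu-\nu_j)\dd\phi_T\Big|
\leq CN^{-m}\|\nu\| .
\]
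It follows that $\|(U+\tau)u\|\leq C(N^{-m}+\tau N^m)\leq C\sqrt\tau$. Hence
$u/(u,Uu)^{1/2}$ is a test vector at scale $\tau$, with a constant independent of
$\tau$.

\begin{corollary}\label{cor:Special}
Consider the special spline of any order $m\geq1$, with a design density bounded
above and away from zero, and with $\lambda_n=n^{-p}$ for some $p>0$. Let the
errors be iid, independent of the design, and not almost surely constant.
\begin{enumerate}[label=(\roman*)]
\item The spline is consistent if and only if $p\leq1$ and \cP{} holds.
\item It is almost surely consistent if and only if $p\leq1$ and \cS{} holds.
\end{enumerate}
\end{corollary}

\begin{proof}
Sufficiency is Theorem~\ref{thm:Main}. Theorem~\ref{thm:Sharp}(iii) gives
necessity, apart from the requirement that $\E\epsilon_1=0$. For this, observe
that the data also satisfy \eqref{eq:Data} with the function
$\mu^\dagger+\E\epsilon_1\in\cH$ and the centered errors
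$\epsilon_i-\E\epsilon_1$. By Theorem~\ref{thm:Main},
$\mu^n_{\lambda_n}(0)\to\mu^\dagger(0)+\E\epsilon_1$ in probability, and
consistency forces $\E\epsilon_1=0$.
\end{proof}

\end{document}
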